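\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\H}{\mathcal H}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\V}{\mathcal V}
\newcommand{\ed}{{\rm Ed}}
\newcommand{\dcov}{{\rm dCov}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{The cost of an unknown reference measure: sharp testing rates for energy
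distances on Hilbert spaces without moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy distances of Dette and Tang on an infinite-dimensional Hilbert space
depend on a reference measure, for which there is no canonical choice. We
determine how well one test can serve all Gaussian, or all Laplace, reference
measures with covariance $C^{1/2}(I+D)^{-1}C^{1/2}$, where $C$ is fixed and $D$
ranges over a Schatten $p$-ball of radius $r<1/3$. Separation is measured by the
largest squared distance in the family, and no moments of the data are assumed.
For fixed error probabilities, the minimax separation rate is
$n^{-\min\{1,3/p\}}$, both for comparing two samples of size $n$ and for testing
independence. In contrast, a two-sample permutation test that aggregates a
finite, non-random set of reference measures cannot have a rate better than
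$n^{-2/p}$, however large the set is. A single reference measure attains
$n^{-2/p}$ if $r<1-2/p$.

The upper bounds rest on an inequality between energy distances whose reference
measures may be mutually singular. For Gaussian reference measures we
characterize when one energy distance controls another, and we find the critical
H\"older exponent.
\end{abstract}

\parindent 0cm
\parskip 4pt

\section{Introduction}

Whether two samples have the same distribution, and whether the two components
of a sample are independent, is commonly decided by estimating a distance that
vanishes under the null hypothesis. For data in an infinite-dimensional Hilbert
space $\H$, \cite{DT} proposed the energy distances
\begin{equation}\label{ed}
\ed_\nu^2(\PP,\QQ)=\int_\H|\phi_\PP(w)-\phi_\QQ(w)|^2\,\nu(\dd w),
\end{equation}
where $\phi$ denotes a characteristic functional and the \emph{reference
measure} $\nu$ is a symmetric probability measure with full support. These
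distances are finite for all distributions, which makes them attractive for
heavy-tailed functional data.

Optimality of a test in the distance \eqref{ed} is a statement about one $\nu$,
and it is not clear which $\nu$ should be used. Dette and Tang therefore
aggregate permutation tests over a finite set $\V_0$ of Gaussian and Laplace
measures with different covariance operators. Their bound on the separation rate
grows like $\log|\V_0|$. A covariance operator, however, has infinitely many free
parameters. We ask how far such guarantees extend to infinite-dimensional
families of reference measures, and whether aggregation is the right way to
obtain them.

\medskip
\textbf{Main contributions.}
Let $\V_p$ consist of the Gaussian (or the Laplace) measures with covariance
$C^{1/2}(I+D)^{-1}C^{1/2}$, where $C$ is fixed and the Schatten norm of $D$
satisfies $\|D\|_p\le r<1/3$. We consider two samples of size $n$, fixed error
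probabilities, and the alternatives $\sup_{\nu\in\V_p}\ed_\nu^2(\PP,\QQ)\ge\rho$.

Our main result is that the smallest detectable $\rho$ has order
$n^{-\min\{1,3/p\}}$, without logarithmic factors (Theorem~\ref{thm:minimax}).
Not knowing the reference measure thus costs only a constant factor if and only
if $p\le3$, and for $p=\infty$ no test has a separation rate that tends to zero.
One test attains the rate for all $p$. The same rate holds for independence
testing (Theorem~\ref{thm:ind}).

Our second result is that aggregation does not attain this rate for any
$2<p<\infty$. Every aggregated two-sample test based on finitely many non-random
reference measures has a rate of order at least $n^{-2/p}$
(Theorem~\ref{thm:agg}). The measures need not be Gaussian or Laplace, and their
number may grow arbitrarily fast with $n$. If $r<1-2/p$, one reference measure
already attains this bound.

By the Feldman--H\'ajek theorem, the Gaussian family $\V_p$ contains mutually
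singular measures as soon as $p>2$, so its distances cannot be compared by a
change of density. We compare them by an operator inequality
(Theorem~\ref{thm:op}), and Theorem~\ref{thm:fh} shows that its exponent cannot
be improved.

\medskip
\textbf{Related works.}
The distance \eqref{ed} is a maximum mean discrepancy. For one bounded kernel the
sharp separation rate of the squared distance is $n^{-1}$; see \cite{KS} and the
survey of \cite{Schrab}. The lower bounds $n^{-1/2}$ in \cite{DT} should
therefore be read as bounds for the unsquared distance. Aggregation over kernels
is studied by \cite{Agg}. \cite{Fuse} obtain the rate $\log|\V_0|/n$ for finite
families, and a bound with a Kullback--Leibler penalty for mixtures of kernels.
Suprema over families of limited complexity are treated by \cite{Sri} and
\cite{CCR}. These works give sufficient conditions for detection. To our
knowledge, neither the minimax rate over an infinite-dimensional family of
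covariance operators nor a comparison such as Theorem~\ref{thm:fh} has appeared
before. That a fixed radial kernel overlooks many alternatives in high dimension
is well known \citep{ZS}.

Our test is a spectrally regularized statistic of the kind introduced by
\cite{HBM} and \cite{HSL}; see also \cite{HS}. \cite{HSL} show that
regularization improves on the plain statistic for Hellinger separation under
smoothness assumptions. We assume no smoothness, and our weights and analysis are
different. The exponent $3/p$ reflects the sample size $k^{2/3}$ needed to compare
two distributions on $k$ points \citep{Batu,Val,CDVV}, and the prior in the proof
of our minimax lower bound is essentially that of \cite{DK}. Theorem~\ref{thm:op}
uses the analytic interpolation method of \cite{Stein}.

\medskip
\textbf{Organization.}
Section~\ref{sec:ed} compares energy distances with different reference measures.
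Sections~\ref{sec:two} and \ref{sec:ind} give the minimax rates, and
Section~\ref{sec:agg} treats aggregated tests. The proofs are in the supplementary
material.

\section{Energy distances with different reference measures}\label{sec:ed}

Let $\H$ be a real separable Hilbert space of infinite dimension, and
$\mathcal P(\H)$ the set of its Borel probability measures. For a compact
self-adjoint operator $D$ and $1\le p\le\infty$, let $\|D\|_p$ be the
$\ell_p$-norm of its eigenvalues. For a finite signed measure $\mu$ we write
\[
\ed_\nu^2(\mu)=\int|\phi_\mu|^2\,\dd\nu=\iint\phi_\nu(x-y)\,\mu(\dd x)\,\mu(\dd y),
\]
so that $\ed_\nu(\PP,\QQ)=\ed_\nu(\PP-\QQ)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\ed_\nu(\mu)\ge\Big|\int\phi_\mu\,\dd\nu\Big|=\Big|\int\phi_\nu\,\dd\mu\Big|.
\end{equation}

\subsection{Gaussian and Laplace reference measures}

Fix an injective positive trace-class operator $C$ and a probability measure $m$
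on $(0,\infty)$. For compact self-adjoint $D$ with all eigenvalues greater than
$-1$, put
\[
C_D=C^{1/2}(I+D)^{-1}C^{1/2},\qquad \nu_D=\int\mathcal N(0,sC_D)\,m(\dd s).
\]
As a mixture of centered non-degenerate Gaussian measures, $\nu_D$ is a reference
measure. Its characteristic functional is
\[
\phi_D(x)=\ell(\la C_Dx,x\ra),\qquad\text{where }\ \ell(t)=\int e^{-st/2}\,m(\dd s).
\]
The choice $m=\delta_1$ gives the Gaussian measures. The standard exponential
distribution gives $\ell(t)=(1+t/2)^{-1}$, that is, the Laplace measures of
\cite{DT}. We abbreviate $\ed_D=\ed_{\nu_D}$.

For $R\in\mathcal P(\H)$, let $L_D$ be the integral operator on $L^2(R)$ with
kernel $\phi_D(x-y)$. It satisfies $0\le L_D\le I$. Given $\PP$ and $\QQ$, we take
$R=(\PP+\QQ)/2$ and $h=\dd(\PP-\QQ)/\dd R$. Then $|h|\le2$ and
$\ed_D^2(\PP,\QQ)=\la h,L_Dh\ra$. We also need the fractional version
\[
\mathcal E_\theta(\PP,\QQ)=\la h,L_0^\theta h\ra,\qquad0<\theta\le1.
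\]
H\"older's inequality for the spectral measure of $h$, whose mass is at most $4$,
gives
\begin{equation}\label{holder}
\mathcal E_\theta\le4\,\mathcal E_{\theta'}^{\theta/\theta'}\qquad(\theta\le\theta').
\end{equation}

\subsection{Comparison of the distances}

The following theorem bounds all the distances $\ed_D$ in a Schatten ball by one
quantity. It is proved in Section~\ref{app:op}.

\begin{theorem}\label{thm:op}
Let $2<p<\infty$ and $2/p<\kappa\le1$. There is a constant $c=c(p,\kappa)$ such
that, whenever $I+D\ge\kappa I$ and $\|D\|_p<\infty$,
\begin{equation}\label{op}
L_D\le\exp(c\|D\|_p^p)\,L_0^{2/p}\qquad\text{on }L^2(R),\text{ for every }R\in\mathcal P(\H).
\end{equation}
In particular, for all pairs of distributions,
\begin{equation}\label{comp}
\ed_D^2\le\exp(c\|D\|_p^p)\,\mathcal E_{2/p}\le4\exp(c\|D\|_p^p)\,(\ed_0^2)^{2/p}.
\end{equation}
\end{theorem}

We indicate the idea in the Gaussian case. The operator $D$ is embedded in an
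analytic family of complex operators indexed by a strip. On one edge of the strip
we use only that the kernel is bounded by one. On the other edge the perturbation
is Hilbert--Schmidt and, apart from finitely many eigenvalues, purely imaginary.
A Gaussian measure whose precision operator is perturbed in this way has a
\emph{bounded} complex density with respect to $\nu_0$. This yields the exponent
$2/p$ with no loss.

The next result, proved in Section~\ref{app:fh}, describes when one Gaussian
reference measure can stand in for another.

\begin{theorem}\label{thm:fh}
Let $m=\delta_1$, and let $\nu'$ be a centered non-degenerate Gaussian measure on
$\H$.

{\rm(i)} The convergence $\ed_0(\PP_k,\QQ_k)\to0$ implies
$\ed_{\nu'}(\PP_k,\QQ_k)\to0$ for all sequences $\PP_k,\QQ_k\in\mathcal P(\H)$ if
and only if $\nu'=\nu_D$ for a compact operator $D$.

{\rm(ii)} In that case let $\kappa_D$ be the minimum of the spectrum of $I+D$, and
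let $p_D=\inf\{p\ge2:\|D\|_p<\infty\}\in[2,\infty]$. The supremum of all
$\theta\ge0$ for which $\ed_D\le K\,\ed_0^\theta$ holds on $\mathcal P(\H)^2$, with
some finite $K$, equals $\min\{\kappa_D,2/p_D\}$.
\end{theorem}

\begin{example}
Let $D$ have eigenvalues $j^{-1/4}$, $j\ge1$. The Gaussian measures $\nu_D$ and
$\nu_0$ are mutually singular because $\|D\|_2=\infty$ \citep{Bog}, yet the
critical exponent is $1/2$. On the other hand, neither of the energy distances
with reference measures $\mathcal N(0,C)$ and $\mathcal N(0,2C)$ controls the other
in the sense of (i).
\end{example}

\section{Statistical inference}

Throughout this section we fix $0<r<1/3$, $1\le p\le\infty$ and $\alpha,\beta>0$
with $\alpha+\beta<1$, and put
\[
\V_p=\{\nu_D: D\text{ compact and self-adjoint},\ \|D\|_p\le r\}.
\]
Tests may use auxiliary randomization. We write $\Psi(\alpha)$ for the tests whose
type-I error is at most $\alpha$ under every null distribution.

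\subsection{Two-sample test of equal distribution}\label{sec:two}

We observe independent i.i.d.\ samples $X_1,\dots,X_n$ from $\PP$ and
$Y_1,\dots,Y_n$ from $\QQ$, and test $H_0:\PP=\QQ$. The uniform separation rate of
a test $\psi$ over $\V_p$ is
\begin{equation}\label{rate}
\rho_p(\psi,\beta)=\inf\Big\{\rho>0:\ \P(\psi=0)\le\beta\ \text{ whenever }
\sup_{\nu\in\V_p}\ed_\nu^2(\PP,\QQ)\ge\rho\Big\},
\end{equation}
and the minimax rate is
$\rho_p^*(\alpha,\beta)=\inf_{\psi\in\Psi(\alpha)}\rho_p(\psi,\beta)$. Our main
result is proved in Section~\ref{app:minimax}.

\begin{theorem}\label{thm:minimax}
There are positive constants $c_1,c_2,n_0$, depending only on
$\alpha,\beta,p,r$ and $m$, such that for $n\ge n_0$
\[
c_1n^{-\min\{1,3/p\}}\le\rho_p^*(\alpha,\beta)\le c_2n^{-\min\{1,3/p\}}.
\]
The upper bound is attained by the test \eqref{test} below, which does not depend
on $p$, $r$ or $\beta$.
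\end{theorem}

To define the test, let $\Phi:\H\to\mathcal K$ be the canonical feature map into
the reproducing kernel Hilbert space of $\phi_0(x-y)$, so that $\|\Phi(x)\|=1$. Let
$N=\lfloor n/2\rfloor$. For $i\le N$, let $Z_i$ be $X_{N+i}$ or $Y_{N+i}$ according
to independent tosses of a fair coin. On $\mathcal K$ define
\[
G_k=I+\sum_{i=1}^k\Phi(Z_i)\otimes\Phi(Z_i),\qquad A=\sum_{k=1}^Nw_kG_k^{-1},\qquad
w_k=\begin{cases}k^{-2/3},&k<N,\\ N^{1/2},&k=N.\end{cases}
\]
With $\xi_i=\Phi(X_i)-\Phi(Y_i)$, the test is
\begin{equation}\label{test}
\psi_n^*=\one\Big\{U>\frac{128}{N\sqrt\alpha}\Big\},\qquad
U=\frac1{N(N-1)}\sum_{1\le i\ne j\le N}\la\xi_i,A\xi_j\ra.
\end{equation}
By the Woodbury identity, $U$ can be computed from the kernel matrix of the pooled
sample. We have not tried to optimize the constant. The following proposition is
proved in Section~\ref{app:test}.

\begin{proposition}\label{prop:test}
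Let $n\ge4$. Then $\psi_n^*\in\Psi(\alpha)$, and there is $c=c(\alpha,\beta)$ such
that $\P(\psi_n^*=0)\le\beta$ whenever $\mathcal E_{2/3}(\PP,\QQ)\ge c/n$. The same
holds if $\phi_0(x-y)$ is replaced, in the test and in $\mathcal E_{2/3}$, by any
real continuous positive definite kernel with unit diagonal on a separable metric
space.
\end{proposition}

\begin{remark}
The slow rates for $p>3$ are caused by the absence of moment conditions. Consider
the Gaussian or the Laplace family, and restrict both hypotheses to
$\E\|X\|^2,\E\|Y\|^2\le1$. Let $\widehat\PP$ be the empirical measure and
$S_j=\sup_{\|w\|\le j}|\phi_{\widehat\PP}(w)-\phi_\PP(w)|$. Symmetrization and the
contraction principle \citep[Theorem~4.12]{LT} give $\E S_j^2\le cj^2/n$. The
measures in $\V_\infty$ have uniformly bounded fourth moments, so
\[
\E\sup_{\nu\in\V_\infty}\ed_\nu^2(\widehat\PP,\PP)
\le\sum_{j\ge1}\E S_j^2\sup_{\nu\in\V_\infty}\nu(\|w\|\ge j-1)\le c'/n.
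\]
Under this moment condition, thresholding the supremum of the empirical distances
therefore achieves the rate $n^{-1}$ for every $p$.
\end{remark}

\subsection{Test of independence}\label{sec:ind}

Now $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d.\ copies of an $\H^2$-valued pair $(X,Y)$,
and the null hypothesis is that $X$ and $Y$ are independent. The distance
covariance of \cite{DT} is
$\dcov_\nu(X,Y)=\ed_{\nu\otimes\nu}(\PP^{X,Y},\PP^X\otimes\PP^Y)$. The next result is
proved in Section~\ref{app:ind}.

\begin{theorem}\label{thm:ind}
For independence testing, with $\dcov_\nu^2(X,Y)$ in place of $\ed_\nu^2(\PP,\QQ)$ in
\eqref{rate}, the minimax separation rate is also of exact order
$n^{-\min\{1,3/p\}}$.
\end{theorem}

\subsection{Aggregated permutation tests}\label{sec:agg}

We return to the two-sample problem. Let $\V_0$ be a finite set of arbitrary
reference measures and let $B\ge1$. Both are non-random but may depend on $n$. Let
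$T_{\nu,0}$ be the squared energy distance between the two empirical measures. Let
$T_{\nu,b}$, $1\le b\le B$, be the same statistic after the $b$-th of $B$ independent
uniform permutations of the pooled sample. The same permutations are used for all
$\nu$.

\begin{definition}\label{def:agg}
An \emph{aggregated energy test} with nominal level $\alpha$ chooses thresholds
$q_\nu$, which may depend in any way on the data, the permutations and further
randomness, such that the set
\[
\mathcal R=\{0\le b\le B:\ T_{\nu,b}>q_\nu\text{ for some }\nu\in\V_0\}
\]
has at most $\alpha(B+1)$ elements. It rejects if $0\in\mathcal R$.
\end{definition}

The definition covers the permutation test with one reference measure, weighted
Bonferroni corrections, and permutation tests for a maximum of weighted
statistics. \cite{Agg} and \cite{DT} calibrate on the indices $b\ge1$ only. Such
tests satisfy the definition with $\alpha+1/(B+1)$ in place of $\alpha$. The
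following theorem is proved in Section~\ref{app:agg}.

\begin{theorem}\label{thm:agg}
{\rm(i)} There are positive constants $c_1,n_0$, depending only on
$\alpha,\beta,p,r$ and $m$, such that for $n\ge n_0$ every aggregated energy test
$\psi$ with nominal level $\alpha$ satisfies
\[
\rho_p(\psi,\beta)\ge c_1n^{-2/p}.
\]
{\rm(ii)} If $2<p<\infty$ and $r<1-2/p$, then some aggregated energy test
$\psi\in\Psi(\alpha)$ with $\V_0=\{\nu_0\}$ satisfies
$\rho_p(\psi,\beta)\le c_2n^{-2/p}$, where $c_2$ depends only on $\alpha,\beta,p,r$.
\end{theorem}

The condition on $r$ in (ii) is automatic for $p\ge3$. For $p=3$, for instance, the
best rate of an aggregated energy test is $n^{-2/3}$, whereas the minimax rate is
$n^{-1}$. Part (i) makes no claim about infinite, random or data-dependent sets
$\V_0$.

\appendix
\section*{Supplementary Material}

Below, $c$ denotes a positive constant that may change from line to line. It
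depends only on the parameters allowed in the statement being proved.

\section{Proof of main results}

\subsection{Proof of Theorem~\ref{thm:op}}\label{app:op}

Put $\theta=2/p$. We first assume that $m=\delta_1$ and that $D$ has finite rank.
Let $(e_j)$ be an orthonormal basis of eigenvectors of $D$, with eigenvalues $d_j$.
Let $\mathbb S=\{z\in\mathbb C:0\le{\rm Re}\,z\le1\}$.

\textbf{Step 1.} An analytic family of eigenvalues.

Fix $b$ and $\gamma$ with $1-\kappa<b<1-\theta$ and $b/(1-\theta)<\gamma<1$. All
$d_j$ exceed $-b$. If $d_j=0$ or $d_j>b$, let $d_j(z)\equiv d_j$.

Suppose that $0<|d_j|\le b$. The continuous function
$\Lambda\mapsto\sinh((1-\theta)\Lambda)/\sinh\Lambda$ tends to $1-\theta$ at $0$ and
to $0$ at infinity. Hence it takes the value $|d_j|/\gamma$ at some $\Lambda_j$. Since
$|d_j|/\gamma\le b/\gamma<1-\theta$, we have $\Lambda_j\ge\Lambda_*$ for a constant
$\Lambda_*(p,\kappa)>0$. Define
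\[
d_j(z)={\rm sgn}(d_j)\,\gamma\,\frac{\sinh((1-z)\Lambda_j)}{\sinh\Lambda_j}.
\]
As ${\rm Re}\sinh(x+\ii y)=\sinh x\cos y$, we have $|{\rm Re}\,d_j(z)|\le\gamma$ on
$\mathbb S$, and $d_j(1+\ii t)$ is purely imaginary. The bound
$\Lambda_j\ge\Lambda_*$ gives $e^{-\theta\Lambda_j}\le c|d_j|$ and
\begin{equation}\label{edge}
|d_j(1+\ii t)|^2\le(\sinh\Lambda_j)^{-2}\le ce^{-2\Lambda_j}\le c|d_j|^p.
\end{equation}
In all cases $d_j(\theta)=d_j$, and ${\rm Re}(1+d_j(z))\ge1-\gamma$ on $\mathbb S$.

\textbf{Step 2.} Bounds on the two edges.

Let $L_{(z)}$ be the integral operator on complex $L^2(R)$ with kernel $k_z(x-y)$,
where
\[
k_z(x)=\exp\Big(-\frac12\sum_j\frac{\la C^{1/2}x,e_j\ra^2}{1+d_j(z)}\Big).
\]
Then $L_{(\theta)}=L_D$. Since $|k_z|\le1$, we have $\|L_{(z)}\|\le1$, and
$z\mapsto L_{(z)}$ is continuous on $\mathbb S$ and analytic in its interior.

Let $g_j$ be independent standard normal variables and $W=\sum_jg_jC^{1/2}e_j$, so
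that $W\sim\nu_0$. For ${\rm Re}\,d>-1$ and real $u$ we have
$\E\exp(\ii ug_1-dg_1^2/2)=(1+d)^{-1/2}\exp\{-u^2/(2+2d)\}$. Therefore
\[
k_z(x)=\E\big[J_z\,e^{\ii\la W,x\ra}\big],\qquad
J_z=\prod_j(1+d_j(z))^{1/2}\exp\{-d_j(z)g_j^2/2\}.
\]
Let ${\rm Re}\,z=1$. A factor of $J_z$ with $d_j>b$ has modulus at most
$e^{d_j/2}\le\exp(cd_j^p)$. A factor with $0<|d_j|\le b$ has modulus
$(1+|d_j(z)|^2)^{1/4}\le\exp(c|d_j|^p)$, by \eqref{edge}. Thus
$|J_z|\le K:=\exp(c\|D\|_p^p)$.

For $f\in L^2(R)$ put $\tilde f(w)=\int e^{-\ii\la w,y\ra}f(y)R(\dd y)$. Then
$\E|\tilde f(W)|^2=\|L_0^{1/2}f\|^2$, and so for ${\rm Re}\,z=1$
\begin{equation}\label{form}
|\la L_{(z)}f,g\ra|=\Big|\E\Big[J_z\,\tilde f(W)\overline{\tilde g(W)}\Big]\Big|
\le K\|L_0^{1/2}f\|\,\|L_0^{1/2}g\|.
\end{equation}

\textbf{Step 3.} Interpolation.

Let $\epsilon>0$, $M=L_0+\epsilon I$ and $\|f\|=1$. The function
$F(z)=\la M^{-z/2}L_{(z)}M^{-z/2}f,f\ra$ is bounded and continuous on $\mathbb S$ and
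analytic in the interior. Imaginary powers of $M$ are unitary, so $|F|\le1$ on
${\rm Re}\,z=0$. By \eqref{form} and $\|L_0^{1/2}M^{-1/2}\|\le1$, we have $|F|\le K$
on ${\rm Re}\,z=1$. The three lines theorem gives $F(\theta)\le K$. This means
$L_D\le KM^\theta$, and $\epsilon\to0$ gives \eqref{op}.

\textbf{Step 4.} General $D$ and $m$.

The finite-rank spectral truncations $D_k$ of $D$ satisfy the hypotheses, and
$\phi_{D_k}\to\phi_D$ pointwise. So \eqref{op} holds for $D$ by dominated convergence.

For general $m$, let $L_{D,s}$ be the operator of the Gaussian case with $sC$ in
place of $C$. The constant $K$ does not depend on $s$, and $u\mapsto u^\theta$ is
operator concave \citep[Chapter~V]{Bhatia}. Hence
\begin{equation}\label{mix}
L_D=\int L_{D,s}\,m(\dd s)\le K\int L_{0,s}^\theta\,m(\dd s)
\le K\Big(\int L_{0,s}\,m(\dd s)\Big)^\theta=KL_0^\theta.
\end{equation}
Finally, \eqref{comp} follows from \eqref{op} and \eqref{holder}. \qed

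\subsection{Proof of Theorem~\ref{thm:fh}}\label{app:fh}

Let $C'$ be the covariance of $\nu'$, and put $q(x)=\la Cx,x\ra$ and
$q'(x)=\la C'x,x\ra$. We begin with two observations.

First, let $\mu$ be a signed measure of total variation at most one. Then
$\mu*(\delta_0-\delta_{ty})$ has mass zero and total variation at most two, so it is
a difference of two probability measures. For $y\ne0$ and $t\to\infty$, its squared
energy distance tends to twice that of $\mu$, for both reference measures. The
implication in (i) and, up to the constant, the inequality in (ii) thus extend from
$\PP-\QQ$ to all such $\mu$.

Second, let $x_1,\dots,x_k$ be orthonormal for the inner product
$\la C\cdot,\cdot\ra$, let $t_j=q'(x_j)$, and put
\[
\mu=\frac1{2k}\sum_{j=1}^k{\rm sgn}(1-t_j)\,(\delta_{x_j}-e^{-1/2}\delta_0).
\]
We have $\phi_0(x_j)=e^{-1/2}$, and $\phi_0(x_i-x_j)=e^{-1}$ for $i\ne j$. So the
measures in parentheses are orthogonal for the quadratic form $\ed_0^2$, and each
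has squared norm $1-e^{-1}$. Together with \eqref{cs}, this gives
\begin{equation}\label{example}
\ed_0(\mu)\le k^{-1/2},\qquad
\ed_{\nu'}(\mu)\ge\frac1{2k}\sum_{j=1}^k|e^{-t_j/2}-e^{-1/2}|.
\end{equation}

\emph{Necessity in {\rm(i)}.} Let $\eta>0$. By \eqref{example} there is no infinite
orthonormal sequence with $|t_j-1|>\eta$ for all $j$. Choosing such vectors greedily,
we obtain a finite-dimensional space $F$ such that $|q'-q|\le\eta q$ on the
complement of $F$ with respect to $\la C\cdot,\cdot\ra$. In particular $q'/q$ is
bounded on $\H\setminus\{0\}$. As $C^{1/2}$ has dense range, $C'=C^{1/2}TC^{1/2}$ for
a unique bounded $T\ge0$. The compression of $T-I$ to $(C^{1/2}F)^\perp$ has norm at
most $\eta$. Since $\eta$ is arbitrary, $T-I$ is compact.

If $T$ had a nonzero null vector, we could choose $y_k$ with $q(y_k)\to\infty$ and
$k^2q'(y_k)\to0$. The uniform distribution $\mu_k$ on $\{y_k,2y_k,\dots,ky_k\}$ would
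then satisfy $\ed_0(\mu_k)\to0$ and $\ed_{\nu'}(\mu_k)\to1$. Hence $T$ is injective,
and therefore invertible. So $\nu'=\nu_D$ with the compact operator $D=T^{-1}-I$.

\emph{Sufficiency in {\rm(i)}.} Let $D_k$ be the spectral truncations of $D$. The
quadratic forms of $C_D$ and $C_{D_k}$ are at least $cq$, and they differ by at most
$\eta_kq$ with $\eta_k\to0$. Thus $|\phi_D-\phi_{D_k}|\le\eta_kq\,e^{-cq/2}$, and
$\ed_{D_k}^2\to\ed_D^2$ uniformly on $\mathcal P(\H)^2$. It remains to apply
\eqref{comp} to $D_k$ with some $p>2/\kappa_D$.

\emph{Part {\rm(ii)}.} Note that $\kappa_D\le1$. Every
$0<\theta<\min\{\kappa_D,2/p_D\}$ is admissible by \eqref{comp} with $p=2/\theta$, and
$\theta=0$ is always admissible. Conversely, let $\theta>0$ be admissible.

Take $x$ with $q(x)=1$ and put $t=q'(x)$. Let $f$ be the probability density on
$\mathbb R$ with characteristic function $(1-|u|)_+$. Let $\mu_a$ be the image of
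$\cos(as)f(s)\,\dd s$ under $s\mapsto sx$. For $a\ge1$,
\[
\phi_{\mu_a}(w)=\tfrac12\big(1-\big||\la w,x\ra|-a\big|\big)_+ .
\]
Hence $\log\ed_0^2(\mu_a)\sim-a^2/2$ and $\log\ed_D^2(\mu_a)\sim-a^2/(2t)$ as
$a\to\infty$, which forces $\theta\le1/t$. The supremum of $t$ over $x$ is
$1/\kappa_D$, so $\theta\le\kappa_D\le1$.

If $D$ has finite rank, we are done. Otherwise order its nonzero eigenvalues so that
$|d_1|\ge|d_2|\ge\cdots$. Approximate the first $k$ eigenvectors by orthonormal
vectors $C^{1/2}x_j$. Then $t_j$ is arbitrarily close to $(1+d_j)^{-1}$, and
\eqref{example} gives $|d_k|=O(k^{-\theta/2})$. Hence $p_D\le2/\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:test}}\label{app:test}

The only properties of $\Phi$ that we use are continuity and $\|\Phi\|=1$. The $Z_i$
are i.i.d.\ with law $R=(\PP+\QQ)/2$, and they are independent of
$\xi_1,\dots,\xi_N$. Put
\[
\Sigma=\E[\Phi(Z_1)\otimes\Phi(Z_1)],\qquad\Delta=\E\xi_1,\qquad
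s=\la\Delta,A\Delta\ra,\qquad\tau=\|\Sigma^{1/2}A\Sigma^{1/2}\|_2 .
\]

\textbf{Step 1.} Bounding $\tau$.

We use exchangeability, in the spirit of leave-one-out arguments for ridge
regression \citep{MR}. Let $\Phi_1,\dots,\Phi_{k+2}$ be i.i.d.\ copies of $\Phi(Z_1)$,
of which the first $k$ define $G_k$. Let $M$ be the $2\times2$ matrix with entries
$\la\Phi_{k+a},G_k^{-1}\Phi_{k+b}\ra$. Then
$\E\|\Sigma^{1/2}G_k^{-1}\Sigma^{1/2}\|_2^2=\E M_{12}^2$.

Let $K$ be the Gram matrix of all $k+2$ vectors, and $J=(I+K)^{-1}$. By the Schur
complement formula and the Woodbury identity, the lower right $2\times2$ block of $J$
is $(I+M)^{-1}$. Since $M_{11},M_{22}\le1$,
\[
|M_{12}|=\det(I+M)\,|J_{k+1,k+2}|\le4|J_{k+1,k+2}|.
\]
Each row of $J$ has Euclidean norm at most one, and the off-diagonal entries are
identically distributed. Therefore $\E M_{12}^2\le16/(k+1)$. Minkowski's inequality
now gives
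\begin{equation}\label{tau}
(\E\tau^2)^{1/2}\le4\sum_{k=1}^Nw_kk^{-1/2}\le4+4\sum_{k\ge1}k^{-7/6}\le32.
\end{equation}

\textbf{Step 2.} The variance and the level.

The covariance operator $\Gamma$ of $\xi_1$ satisfies $\Gamma\le2\Sigma$, so
$\|A^{1/2}\Gamma A^{1/2}\|_2\le2\tau$. We have $\E(U\mid A)=s$. Hoeffding's
decomposition gives
\begin{equation}\label{var}
{\rm Var}(U\mid A)=\frac4N\la A\Delta,\Gamma A\Delta\ra
+\frac{2\|A^{1/2}\Gamma A^{1/2}\|_2^2}{N(N-1)}
\le\frac{8\tau s}N+\frac{16\tau^2}{N^2}.
\end{equation}
Under $H_0$ we have $s=0$, so $\E U^2\le(128/N)^2$ by \eqref{tau}. Markov's
inequality shows that $\psi_n^*\in\Psi(\alpha)$.

\textbf{Step 3.} Bounding $s$ from below.

Let $v_k=(I+k\Sigma)^{-1}\Delta$ and $\bar s=\sum_kw_k\la\Delta,v_k\ra$. By the
Cauchy--Schwarz inequality, $\bar s^2\le s\sum_kw_k\la v_k,G_kv_k\ra$. The last sum has
expectation $\bar s$, because $\E G_k=I+k\Sigma$. By Markov's inequality,
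\begin{equation}\label{signal}
\P(s<\beta\bar s/3)\le\beta/3.
\end{equation}
Define $V:\mathcal K\to L^2(R)$ by $Vf=\la f,\Phi(\cdot)\ra$. Then $\Delta=V^*h$,
$\Sigma=V^*V$ and $L_0=VV^*$. Consequently
\[
\bar s=\la h,L_0\,a(L_0)h\ra,\qquad\text{where }\ a(u)=\sum_{k=1}^N\frac{w_k}{1+ku}.
\]
For $1/N\le u\le1$, the terms with $k\le1/u$ give
$a(u)\ge\frac12\lfloor1/u\rfloor^{1/3}\ge\frac13u^{-1/3}$. For $N^{-3/2}\le u\le1/N$,
the term $k=N$ gives $a(u)\ge\frac12N^{1/2}\ge\frac12u^{-1/3}$. For $u\le N^{-3/2}$ we
have $u^{2/3}\le1/N$. So $u^{2/3}\le3ua(u)+1/N$ on $[0,1]$, and
\begin{equation}\label{sbar}
\mathcal E_{2/3}(\PP,\QQ)\le3\bar s+4/N.
\end{equation}

\textbf{Step 4.} The power.

Let $\tau_0=32\sqrt{3/\beta}$. By \eqref{tau} and \eqref{signal}, with probability at
least $1-2\beta/3$ we have $\tau\le\tau_0$ and $s\ge\beta\bar s/3$. By \eqref{sbar},
$Ns$ is as large as we wish on this event if the constant in
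$\mathcal E_{2/3}\ge c/n$ is large enough. Then $s/2$ exceeds the threshold in
\eqref{test}, and by \eqref{var}
\[
\P(U\le s/2\mid A)\le\frac{32\tau_0}{Ns}+\frac{64\tau_0^2}{(Ns)^2}\le\frac\beta3 .
\]
The type-II error is therefore at most $\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsubsection*{Upper bound}

Let $3\le p<\infty$. Theorem~\ref{thm:op} applies with $\kappa=1-r>2/3\ge2/p$.
Together with \eqref{holder}, it gives
\[
\sup_{\nu\in\V_p}\ed_\nu^2\le c\,\mathcal E_{2/p}\le4c\,\mathcal E_{2/3}^{3/p}.
\]
Proposition~\ref{prop:test} now yields $\rho_p(\psi_n^*,\beta)\le c_2n^{-3/p}$. For
$p<3$ we use $\V_p\subset\V_3$, and for $p=\infty$ we use $\ed_\nu^2\le4$.

\subsubsection*{Lower bound}

Let $(e_j)$ be an orthonormal eigenbasis of $C$ with eigenvalues $\lambda_j$, and put
$x_j=\lambda_j^{-1/2}e_j$.

\begin{lemma}\label{lem:embed}
There is $c_0=c_0(r,m)>0$ with the following property. If $\PP$ and $\QQ$ are
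concentrated on $\{x_1,x_2,\dots\}$, and $S$ is a set of at most $k$ of these points,
then
\[
\sup_{\nu\in\V_p}\ed_\nu(\PP,\QQ)\ge c_0k^{-1/p}\,|\PP(S)-\QQ(S)|.
\]
\end{lemma}

\begin{proof}
Let $d=rk^{-1/p}$, and let $D$ be $d$ times the projection onto the span of
$\{e_j:x_j\in S\}$. Then $\nu_D\in\V_p$. The value $\phi_D(x_j)$ is $\ell(1/(1+d))$ on
$S$ and $\ell(1)$ off $S$. As $\ell$ is convex and strictly decreasing, the difference
is at least $|\ell'(1)|d/2>0$. The claim follows from \eqref{cs}.
\end{proof}

First let $\PP$ be uniform on $\{x_1,x_2\}$, and let $\QQ$ give these points the masses
$1/2\pm tn^{-1/2}$. Then $\chi^2(\QQ^{\otimes n}\|\PP^{\otimes n})\le e^{4t^2}-1$. For
small $t=t(\alpha,\beta)$, no level-$\alpha$ test has power $1-\beta$ against this pair.
Lemma~\ref{lem:embed} with $k=1$ gives $\rho_p^*\ge c/n$.

To prove $\rho_p^*\ge cn^{-3/p}$, we use the prior of \cite{DK} and include the
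calculation. Let $k=\lceil Kn^{3/2}\rceil$ and $\epsilon=n/k$, where $K\ge1$ is chosen
below. Draw independent pairs $(u_j,v_j)$, $j\le k$, from one of two priors. Under
both, $(u_j,v_j)=(1,1)$ with probability $\epsilon$. Otherwise the pair is
$(\epsilon,\epsilon)$ under prior $0$, and it is $(2\epsilon,0)$ or $(0,2\epsilon)$ with
equal probabilities under prior $1$.

Suppose that we observe independent Poisson counts with means $u_j$ and $v_j$. Under
prior $i$, one pair of counts has the probability function
\[
\pi_i(a,b)=\frac{\epsilon e^{-2}+(1-\epsilon)e^{-2\epsilon}f_i(a,b)}{a!\,b!},
\]
where $f_0(a,b)=\epsilon^{a+b}$ and
$f_1(a,b)=\frac12(2\epsilon)^{a+b}(\one\{a=0\}+\one\{b=0\})$. These two functions agree
for $a+b\le1$, and both lie in $[0,(2\epsilon)^{a+b}]$. Hence
\[
\chi^2(\pi_1\|\pi_0)\le\frac{e^2}\epsilon\sum_{j\ge2}\frac{(8\epsilon^2)^j}{j!}\le c\epsilon^3,
\qquad
\chi^2(\pi_1^{\otimes k}\|\pi_0^{\otimes k})\le e^{ck\epsilon^3}-1\le e^{c/K^2}-1,
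\]
with an absolute constant $c$. Fix $K$ so that the total variation distance between the
two product laws is at most $(1-\alpha-\beta)/2$.

Let $\PP$ and $\QQ$ have masses at $x_j$ proportional to $u_j$ and $v_j$. Under both
priors, Chebyshev's inequality shows that $\sum_ju_j$, $\sum_jv_j$ and the two total
counts are all $2n(1+o_\P(1))$. Under prior $0$ we have $\PP=\QQ$. Under prior $1$, the
set $S=\{x_j:j\le k,\ v_j=0\}$ satisfies $\QQ(S)=0$, and $\PP(S)\to1/2$ in probability.
By Lemma~\ref{lem:embed}, with probability tending to one under prior $1$,
\[
\sup_{\nu\in\V_p}\ed_\nu^2(\PP,\QQ)\ge\rho_0:=c_0^2k^{-2/p}/16 .
\]
Suppose that $\psi\in\Psi(\alpha)$ has $\rho_p(\psi,\beta)<\rho_0$. We test between the
priors as follows. If one of the total counts is less than $n$, accept. Otherwise list
the points counted in each sample in random order, and apply $\psi$ to the first $n$
entries of the two lists. Given the means and the totals, these are independent
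i.i.d.\ samples from $\PP$ and $\QQ$. The rejection probability is thus at most $\alpha$
under prior $0$ and at least $1-\beta-o(1)$ under prior $1$, uniformly in $\psi$. For
large $n$ this contradicts the choice of $K$. Hence $\rho_p^*\ge\rho_0\ge cn^{-3/p}$. \qed

\subsection{Proof of Theorem~\ref{thm:ind}}\label{app:ind}

For the upper bound it again suffices to treat $3\le p<\infty$. Let
$n'=\lfloor n/3\rfloor$. Then $(X_i,Y_i)_{i\le n'}$ and $(X_{n'+i},Y_{2n'+i})_{i\le n'}$
are independent samples from $\PP^{X,Y}$ and $\PP^X\otimes\PP^Y$.

The measure $\nu_D\otimes\nu_D$ is the mixture, over $(s,s')\sim m\otimes m$, of the
Gaussian measures on $\H^2$ obtained by replacing $C$ with $sC\oplus s'C$ and $D$ with
$D\oplus D$. We have $\|D\oplus D\|_p^p\le2r^p$ and $I+D\oplus D\ge(1-r)I$. Averaging the
Gaussian case of \eqref{op} as in \eqref{mix} gives
$\sup_{\nu\in\V_p}\dcov_\nu^2\le c\,\mathcal E_{2/p}$, where $\mathcal E$ is now formed with
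the kernel of $\nu_0\otimes\nu_0$. The upper bound follows from \eqref{holder} and
Proposition~\ref{prop:test}.

For the lower bound, take two samples of size $n$ from $\PP$ and $\QQ$. For each $i$,
output $(X_i,0)$ or $(Y_i,x_1)$ according to a fair coin. The outputs are i.i.d., and
their law minus the product of its marginals is
$\frac14(\PP-\QQ)\otimes(\delta_0-\delta_{x_1})$. Their components are therefore
independent if $\PP=\QQ$. For $\nu_D\in\V_p$, their squared distance covariance is
\[
\tfrac18\{1-\phi_D(x_1)\}\,\ed_D^2(\PP,\QQ)\ge\tfrac18\{1-\ell(1/2)\}\,\ed_D^2(\PP,\QQ),
\]
because $\la C_Dx_1,x_1\ra\ge1/2$. So an independence test with separation rate $\rho$
yields a two-sample test with the same level and rate at most $c\rho$. The lower bound
follows from Theorem~\ref{thm:minimax}. \qed

\subsection{Proof of Theorem~\ref{thm:agg}}\label{app:agg}

\subsubsection*{Proof of (i)}

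We construct an alternative under which all the statistics $T_{\nu,b}$ are close to
increasing functions of one statistic that carries no information. Let $k=Kn$, with an
integer $K$ to be chosen, and let the points $x_j$ be as in Lemma~\ref{lem:embed}.

\textbf{Step 1.} The alternative.

Fix $n$ and $\V_0$. For $\nu\in\V_0$ put $d_\nu(i,j)=1-\phi_\nu(x_i-x_j)\in[0,2]$. As
$\nu$ has full support, $d_\nu^{1/2}$ is a metric on the indices. By a diagonal argument
we pass to a subsequence of indices along which the limits
\[
a_\nu(i)=\lim_{j\to\infty}d_\nu(i,j),\qquad c_\nu=\lim_{i\to\infty}a_\nu(i)
\]
exist for all $\nu\in\V_0$. By the triangle inequality, $a_\nu(i)=0$ for at most one $i$.
Since $\V_0$ is finite, there is an index $i_0$ such that $a_\nu:=a_\nu(i_0)$ satisfies
$a_\nu>0$ and $c_\nu\le3a_\nu/2$ for all $\nu$. We then choose $i_0<i_1<\dots<i_{2k}$
successively, each large enough that for all $\nu\in\V_0$ and distinct $j,j'\ge1$
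\begin{equation}\label{flat}
|d_\nu(i_0,i_j)-a_\nu|\le a_\nu/n^2,\qquad|d_\nu(i_j,i_{j'})-c_\nu|\le a_\nu/n^2.
\end{equation}
With $y_j=x_{i_j}$, define
\[
\PP=\frac12\delta_{y_0}+\frac1{2k}\sum_{j=1}^k\delta_{y_j},\qquad
\QQ=\frac12\delta_{y_0}+\frac1{2k}\sum_{j=k+1}^{2k}\delta_{y_j}.
\]
By Lemma~\ref{lem:embed}, $\sup_{\nu\in\V_p}\ed_\nu^2(\PP,\QQ)\ge c_0^2k^{-2/p}/4$. It
suffices to show that the power against this pair is less than $1-\beta$.

\textbf{Step 2.} Reduction to one statistic.

Fix $b$, and let $\mu_j$ be the difference of the two empirical masses at $y_j$ after the
$b$-th permutation, where $b=0$ is the identity. Then $\sum_j\mu_j=0$ and
$\sum_j|\mu_j|\le2$. By \eqref{flat},
\[
T_{\nu,b}=-\sum_{j\ne j'}\mu_j\mu_{j'}\,d_\nu(i_j,i_{j'})
=(2a_\nu-c_\nu)\mu_0^2+c_\nu\sum_{j\ge1}\mu_j^2+e_{\nu,b},\qquad
|e_{\nu,b}|\le\frac{4a_\nu}{n^2}.
\]
Let $M$ be the number of pooled observations different from $y_0$, and let $W$ be the
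number of unordered pairs of them that coincide. Neither depends on $b$. Expanding the
squares gives $|n^2\sum_{j\ge1}\mu_j^2-M|\le2W$. Moreover, $\E W\le n^2/(4k)$.

Put $\zeta_b=\sqrt n\,\mu_0$. Since $2a_\nu-c_\nu\ge\max\{a_\nu/2,c_\nu/3\}$, we obtain,
for all $\nu$ and $b$ simultaneously,
\begin{equation}\label{reduce}
\Big|\frac{nT_{\nu,b}-c_\nu M/n}{2a_\nu-c_\nu}-\zeta_b^2\Big|\le\eta:=\frac{6W+8}n,
\qquad\E\eta\le\frac3{2K}+\frac8n.
\end{equation}

\textbf{Step 3.} The power.

Let $I_i$ indicate that the $i$-th pooled observation equals $y_0$. Let
$\sigma_{b,i}=\pm1$ indicate the sample to which the $b$-th permutation assigns it. Then
\[
\zeta_b=n^{-1/2}\sum_{i=1}^{2n}\sigma_{b,i}(I_i-1/2).
\]
The $I_i$ are i.i.d.\ Bernoulli variables with mean $1/2$, although $\PP\ne\QQ$. So
$\zeta_0,\dots,\zeta_B$ are exchangeable, and
$\hat u=(B+1)^{-1}\#\{b\ge0:\zeta_b^2\ge\zeta_0^2\}$ satisfies $\P(\hat u\le u)\le u$ for all
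$u\ge0$. Also $n^{-1}\sum_i\sigma_{0,i}\sigma_{1,i}\to0$ in probability. The central limit
theorem, applied conditionally on the permutation, shows that $(\zeta_0,\zeta_1)$ converges
in law to two independent $\mathcal N(0,1/2)$ variables. The law of $(\zeta_0,\zeta_1)$
depends only on $n$.

Suppose that the test rejects, so that $T_{\nu,0}>q_\nu$ for some $\nu$. By
\eqref{reduce}, every $b$ with $\zeta_b^2\ge\zeta_0^2+2\eta$ has $T_{\nu,b}\ge T_{\nu,0}$, and
so belongs to $\mathcal R$. As $|\mathcal R|\le\alpha(B+1)$, it follows that
\[
\hat u\le\alpha+(B+1)^{-1}\#\{b\ge1:|\zeta_b^2-\zeta_0^2|\le2\eta\}.
\]
With $\epsilon=(1-\alpha-\beta)/3$ and any $t>0$, Markov's inequality gives
\[
\P(\psi=1)\le\alpha+\epsilon+\epsilon^{-1}\big\{\P(|\zeta_1^2-\zeta_0^2|\le2t)+\E\eta/t\big\}.
\]
Choose $t$ small, and then $K$ and $n_0$ large, so that the expression in braces is at most
$\epsilon^2$ for $n\ge n_0$. These choices depend only on $\alpha$ and $\beta$. Then
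$\P(\psi=1)\le\alpha+2\epsilon<1-\beta$, which proves (i).

\subsubsection*{Proof of (ii)}

Take $\V_0=\{\nu_0\}$, $B=\lceil1/\alpha\rceil$ and $q_{\nu_0}=\max_{b\ge1}T_{\nu_0,b}$. This
test satisfies Definition~\ref{def:agg}, and it has level $\alpha$ by exchangeability.

Let $b\ge1$. For $i\ne j$ we have $\E\sigma_{b,i}\sigma_{b,j}<0$. Since $\phi_0\ge0$, this gives
$\E T_{\nu_0,b}\le2/n$, and hence $\E q_{\nu_0}\le2B/n$. By the triangle inequality in
$\mathcal K$,
\[
\E\big|T_{\nu_0,0}^{1/2}-\ed_0(\PP,\QQ)\big|^2\le2/n.
\]
By Markov's inequality, the power is at least $1-\beta$ whenever
$\ed_0^2(\PP,\QQ)\ge c(\alpha,\beta)/n$. Finally, \eqref{comp} with $\kappa=1-r>2/p$ gives
$\sup_{\nu\in\V_p}\ed_\nu^2\le c(\ed_0^2)^{2/p}$, and (ii) follows. \qed

\end{document}
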